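# COUNTING MULTIPLIERS FOR OPTIMAL LOCALLY CONSTRAINED STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least value of a possibly indefinite quadratic on an ellipsoid is certified by a linear matrix inequality in a single multiplier. This paper asks how many multipliers other neighborhoods require. We allow any matrix inequality, of any order, that is affine in the quadratic and the multipliers and is exact for all quadratics. For $n\ge3$ we show that every convex body in $\mathbb R^n$ other than an ellipsoid requires at least $n+1$ multipliers. A cone over a ball attains this bound. If the body is not an ellipsoid and has a $C^2$ boundary, it requires at least $n^2/44$ multipliers. The quadratic bound fails for $C^1$ boundaries.

AMS Subject Classifications: 90C20, 90C22, 52A20

Key Words: Trust region, negative curvature, S-lemma, semidefinite representation

## SIGNIFICANCE AND EXPLANATION

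A trust region method repeatedly minimizes a quadratic model on a neighborhood of the current iterate. When the neighborhood is an ellipsoid, this problem in $n$ variables reduces to a search for one number, guided by tests for positive semidefiniteness. One might hope that other convex shapes could be handled by searching for two or three numbers, perhaps with larger matrices. For exact tests that are affine in the model and the unknowns, and for $n\ge3$, this is impossible. Every other convex body needs more unknowns than the step has components.

## 1. Introduction

Let $\varphi(s)=g^Ts+\frac12s^THs$, with $H$ symmetric. Gay [Gay79] calls a minimizer of $\varphi$ on a neighborhood $N\subset\mathbb R^n$ an optimal locally constrained step. For the ellipsoid $N=\{s:\|Ds\|\le\delta\}$, his Theorem 2.1 says that $s^*\in N$ is such a step exactly when some $\alpha\ge0$ satisfies

$$(H+\alpha D^TD)s^*=-g,\qquad H+\alpha D^TD\succeq0,\qquad\alpha(\delta-\|Ds^*\|)=0.$$

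It follows that $c+\varphi\ge0$ on $N$ exactly when some $\alpha$ satisfies

$$\begin{pmatrix}H+\alpha D^TD&g&0\\g^T&2c-\alpha\delta^2&0\\0&0&\alpha\end{pmatrix}\succeq0.\tag{1.1}$$

We ask how far this extends to other neighborhoods. Let $Q$ be the space of polynomials of degree at most two on $\mathbb R^n$. For a closed convex set $N$ with nonempty interior, let $P(N)$ be the cone of all $f\in Q$ that are nonnegative on $N$. A *certificate with $p$ multipliers* is an affine map $A$ from $Q\times\mathbb R^p$ to the symmetric matrices of some finite order such that

$$P(N)=\{f\in Q:\ A(f,\alpha)\succeq0\text{ for some }\alpha\in\mathbb R^p\}.\tag{1.2}$$

Given a certificate, $\min_N\varphi$ is the largest $\gamma$ for which $A(\varphi-\gamma,\alpha)\succeq0$ can be solved. Let $\mu(N)$ be the least possible $p$, or $\infty$ if no certificate exists. The map $A$ may depend on $N$ in any way and need not come from a Lagrangian. Affine changes of variables do not alter $\mu$.

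A *convex body* is a compact convex set with nonempty interior. We assume $n\ge3$ throughout, and prove for convex bodies that

$$\begin{aligned}\mu(N)&=1&&\text{if $N$ is an ellipsoid},\\ \mu(N)&\ge n+1&&\text{otherwise},\\ \mu(N)&\ge n^2/44&&\text{if $N$ is not an ellipsoid and $\partial N$ is $C^2$}.\end{aligned}\tag{1.3}$$

In §2 we turn a certificate into a linear family of sums of squares. We treat boundary pieces with singular curvature in §3, and curved pieces that do not lie on a quadric in §4. In §5 we consider edges between quadrics and complete the proof of (1.3). The examples in §6 show that $n+1$ is attained and that $C^2$ cannot be replaced by $C^1$.

Condition (1.1) is a case of the S-lemma [PolT07]; see also Sorensen [Sor82]. Exact semidefinite descriptions are known for a ball cut by one hyperplane [StuZ03], for a ball cut by hyperplanes that do not cross inside it [BurY15], and for the intersection of two balls (see [Bur23]). Blekherman, Smith, and Velasco [BleSV16] determined the varieties on which every nonnegative quadratic form is a sum of squares. Lower bounds for general descriptions have mostly concerned the order of the matrices [Ave19, FawGPST22, LiS26] or the nonexistence of any description [Sch18, Faw21, BodKT22]. Bounds on the order do not bound $p$ from below, and we know of no earlier bound on $p$ that grows with $n$ and covers all non-ellipsoids.

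Several of our tools are borrowed. Lemma 2.1 is the factorization theorem of [GouPT13], in the form used in [Sch18, Faw21], with the number of multipliers retained. Lemma 2.3 is the "niceness" of the semidefinite cone [Pat13], and its use in Lemma 3.1 is related to the tangential exposure of [RosT19]. Magnifying sums of squares at a generic point, as we do in §4, is Scheiderer's idea [Sch18]. The certificates in §6 are those of Sturm and Zhang [StuZ03]. We use standard facts on semialgebraic sets (choice, dimension, generic analyticity, and triangulation) from [BocCR98].

## 2. Characterizing Certificates

Let $U$ be a finite-dimensional space of real functions on a set $X\subset\mathbb R^n$, with basis $u_1,\dots,u_r$. A *kernel* is a function $G(s,s')=\sum M_{ij}u_i(s)u_j(s')$ with $M$ symmetric. The kernels form the space $\mathrm{Sym}^2U$. The *diagonal* of $G$ is the function $G(s,s)$.

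We call $G$ *positive* if $M\succeq0$, that is, if $G=\sum v_j\otimes v_j$ with $v_j\in U$. Choosing a basis dual to evaluation at suitable points $s_1,\dots,s_r$, we obtain a constant $K$ such that

$$\|G\|\le K\sum_lG(s_l,s_l)\qquad\text{for every positive }G.\tag{2.1}$$

A *family* on $X$ is a linear map $(f,\alpha)\mapsto G_{f,\alpha}\in\mathrm{Sym}^2U$ such that $G_{f,\alpha}$ has diagonal $f|_X$. Put

$$\mathcal K=\{G_{0,\alpha}:\alpha\in\mathbb R^p\}.$$

We call $f$ *certified* if some $G_{f,\alpha}$ is positive, and we then write $[f]$ for one such kernel. If $\sum c_if_i=0$ in $Q$, then $\sum c_i[f_i]\in\mathcal K$. A family on $X$ restricts to a family on any subset of $X$.

**Lemma 2.1:** If $\mu(N)<\infty$, then $N$ is semialgebraic and carries a family with $\dim\mathcal K\le\mu(N)$ in which every member of $P(N)$ is certified. The functions in $U$ are semialgebraic and bounded on bounded sets.

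*Proof:* The set $N$ consists of the points at which all $f\in P(N)$ are nonnegative, so it is semialgebraic.

The affine hull of $\{(f,\alpha):A(f,\alpha)\succeq0\}$ projects onto $Q$. After reparametrizing this hull, which does not increase $p$, we may assume that the set has an interior point $(f_0,\alpha_0)$. Every $A(f,\alpha)$ annihilates the null space of $A(f_0,\alpha_0)$. Removing that null space, we may assume $A(f_0,\alpha_0)\succ0$.

For $s\in N$, the minimum of $f(s)$ subject to $A(f,\alpha)\succeq0$ is zero. Semidefinite duality therefore supplies a square matrix $B(s)$ with

$$f(s)=\operatorname{tr}B(s)^TA(f,\alpha)B(s)\qquad\text{for all }f,\alpha.$$

Choose $B$ semialgebraic, and let its entries span $U$. Taking $(f,\alpha)=(f_0,\alpha_0)$ shows that $B$ is bounded on bounded sets.

Write $\operatorname{tr}B(s)^TA(f,\alpha)B(s')=G^0+G_{f,\alpha}$, with the second term linear in $(f,\alpha)$. Then $G^0$ has zero diagonal, and $G_{f,\alpha}$ is a family. For $f\in P(N)$ and $\tau>0$, applying (1.2) to $\tau f$ gives a positive kernel $G^0/\tau+G_{f,\alpha(\tau)}$. By (2.1), these kernels have a cluster point as $\tau\to\infty$. It is positive and lies in $G_{f,0}+\mathcal K$. ■

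**Lemma 2.2:** In any family, the certified quadratics form a closed set. If $h$ and $f+Kh$ are certified and $h$ vanishes on $X$, then $f$ is certified.

*Proof:* The first claim follows from (2.1) and the relation $[f]-G_{f,0}\in\mathcal K$. For the second, $[h]=0$, so $[f+Kh]-K[h]$ is positive. ■

Call a linear functional $\lambda$ on $Q$ *admissible* at $s\in X$ if $\lambda(f)\ge0$ whenever $f\ge0$ on $X$ and $f(s)=0$. One example is the first derivative along an arc in $X$ that starts at $s$. Another is the second derivative along an arc in $X$ that passes through $s$.

**Lemma 2.3:** If $\lambda$ is admissible at $s$, then there is a linear functional $\theta$ on $\mathrm{Sym}^2U$, nonnegative on positive kernels, such that $\theta([f])=\lambda(f)$ for all certified $f$ with $f(s)=0$.

*Proof:* Let $\mathcal S$ be the span of all positive $G_{f,\alpha}$ with $f(s)=0$. Choose one of these kernels of greatest rank, and let $U_0\subset U$ be its range. Then $\mathcal S\subset\mathrm{Sym}^2U_0$, and $\mathcal S$ meets the interior of the positive cone of that space.

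Admissibility implies that $\lambda(f)$ depends only on $f|_X$. Hence $G_{f,\alpha}\mapsto\lambda(f)$ is well defined on $\mathcal S$, and it is nonnegative on the positive members of $\mathcal S$. By Krein's extension theorem, it extends to $\mathrm{Sym}^2U_0$ with the same property. Compose the extension with the map induced by a projection of $U$ onto $U_0$. ■

We shall also magnify $N$ near an edge. Write $N_j\to N_0$ if every point of $N_0$ is a limit of points $s_j\in N_j$, and every cluster point of any sequence $s_j\in N_j$ lies in $N_0$. Put $\omega(s)=(1+\|s\|^2)^{1/2}$.

**Lemma 2.4:** Suppose the $N_j$ are images of a convex body $N$ under invertible affine maps, and $N_j\to N_0$, where $N_0$ is closed and convex with nonempty interior. Then $\mu(N_0)\le\mu(N)$.

*Proof:* Assume $\mu(N)<\infty$, and carry the family of Lemma 2.1 to $N_j$. Choose points $s_1,\dots,s_r\in N_j$ at which $|\det(u_i(s_l)/\omega(s_l))|$ is at least half its supremum. Change the basis so that this matrix is the identity. Cramer's rule gives $|u_i|\le2\omega$ on $N_j$. In this basis the matrix $M$ of $G_{f,\alpha}$ has trace $\sum_lf(s_l)/\omega(s_l)^2$, which is bounded independently of $j$.

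The pairs $(f,M)$ form a space of dimension $\dim Q+\dim\mathcal K$. Along a subsequence, these spaces converge to a space $\mathcal G$ of the same dimension. It suffices to prove

$$P(N_0)=\{f:\ (f,M)\in\mathcal G\text{ for some }M\succeq0\}.$$

Indeed, $\mathcal G$ then projects onto $Q$ with fibers of dimension $\dim\mathcal K$.

Let $(f,M)\in\mathcal G$ and $s\in N_0$. Take points of $N_j$ tending to $s$, and let $u$ be a cluster point of the vectors of basis values at these points. Then $f(s)=u^TMu$, which is nonnegative if $M\succeq0$.

Conversely, let $f\in P(N_0)$ and $\eta>0$. Then $f+\eta\omega^2\in P(N_j)$ for large $j$. Otherwise the violating points would yield either a point of $N_0$ at which $f<0$, or a ray in $N_0$ along which the quadratic part of $f$ is negative. The trace bound now lets us pass to the limit, first in $j$ and then as $\eta\to0$. ■

## 3. Singular Curvature

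Consider a family on $X$ in which the square of every affine function is certified. Let $t$ be an affine function that vanishes on a subset $\Phi\subset X$. Let $\mathcal K^\Phi$ consist of the members of $\mathcal K$ that vanish on $\Phi\times\Phi$, so that

$$\dim\mathcal K=\dim\mathcal K^\Phi+\dim\mathcal K|_\Phi.\tag{3.1}$$

We say that $\kappa(\epsilon)\in\mathcal K$ *fades* if its restriction to $\Phi\times\Phi$ tends to zero as $\epsilon\to0^+$. A linear functional that vanishes on $\mathcal K^\Phi$ tends to zero along any fading $\kappa(\epsilon)$.

Suppose that $s_1,\dots,s_k\in\Phi$, and that $m_1,\dots,m_k$ are affine with $m_j(s_j)=1$ and $m_j(s_i)=0$ for $i\ne j$. Assume for each $j$ that:

- (a) $tm_j=f_j-f_j'$, where $f_j$ and $f_j'$ are certified and vanish on $\Phi$;
- (b) some $\lambda_j$ admissible at $s_j$ satisfies $\lambda_j(t^2)=0<\lambda_j(tm_j)$.

Let $\theta_j$ correspond to $\lambda_j$ as in Lemma 2.3, and put

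$$\kappa_j(\epsilon)=\frac{[(t-\epsilon m_j)^2]-[t^2]}{\epsilon}-\epsilon[m_j^2]+2[f_j]-2[f_j'].\tag{3.2}$$

**Lemma 3.1:** Assume (a) and (b). Let $\Gamma$ be a linear functional with $\Gamma(\kappa_j(\epsilon))\to0$ for all $j$. If $\Gamma+\sum c_i\theta_i$ vanishes on $\mathcal K^\Phi$, then all $c_i$ are zero. In particular, $\dim\mathcal K^\Phi\ge k$.

*Proof:* The quadratics in (3.2) cancel, so $\kappa_j(\epsilon)\in\mathcal K$. By (2.1), its restriction to $\Phi\times\Phi$ is $O(\epsilon)$, so it fades.

For $i\ne j$, all five quadratics vanish at $s_i$. Hence $\theta_i(\kappa_j(\epsilon))=\lambda_i(0)=0$. Since $\theta_j$ is nonnegative on positive kernels,

$$\theta_j(\kappa_j(\epsilon))\ge2\lambda_j(tm_j)-\epsilon\,\theta_j([m_j^2]),$$

which stays above a positive constant for small $\epsilon$. The hypotheses give $c_j\theta_j(\kappa_j(\epsilon))\to0$, so $c_j=0$. ■

Taking $k=1$ and $m_1=1$ gives a useful special case.

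**Corollary 3.2:** Suppose all squares of affine functions are certified, and a certified affine function $t$ vanishes at $s\in X$. If some $\lambda$ admissible at $s$ has $\lambda(t^2)=0<\lambda(t)$, then $\mathcal K\ne0$.

If $N$ has a facet, Lemma 3.1 supplies $n$ multipliers. A smaller face supplies fewer, and we make up the difference by moving its supporting hyperplane.

**Theorem 3.3:** Let $N$ be closed and convex, with nonempty interior and containing no line. Suppose a nonempty open part of $\partial N$ is an analytic hypersurface whose second fundamental form is everywhere singular. Then $\mu(N)\ge n+1$.

*Proof:* Assume $\mu(N)<\infty$, and take the family of Lemma 2.1. Choose $s_0$ in the given part such that, near $s_0$, the functions in $U$ are analytic on $\partial N$ and the second fundamental form has constant rank $\rho$. Put $e=n-1-\rho\ge1$.

By the rank theorem, $\partial N$ has analytic coordinates $(z,\xi)\in\mathbb R^e\times\mathbb R^\rho$, centered at $s_0$, in which the unit normal is an injective function of $\xi$ alone. Let $t\ge0$ be the supporting affine function at $s_0$ with unit gradient, and let $\Phi=N\cap\{t=0\}$. Near $s_0$ this face is $\{\xi=0\}$, so it has dimension $e$.

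Choose $e+1$ affinely independent points $s_j\in\Phi$. Since $N$ contains no line, every affine function is a difference of two that are nonnegative on $N$. Thus (a) holds. For (b), let $\lambda_j$ differentiate from $s_j$ toward an interior point of $N$.

For $v\in\mathbb R^\rho$, write $\partial_v$ for the $\xi$-derivative in direction $v$, and $\partial_z$ for $\partial/\partial z_1$. Define a functional $\Gamma_v$, which is linear in $v$, by

$$\Gamma_v(u\otimes u)=\partial_zu(s_0)\,\partial_vu(s_0).$$

If $f$ is certified and $f(s_0)=0$, then

$$\Gamma_v([f])=\tfrac12\partial_z\partial_vf(s_0).\tag{3.3}$$

If $f$ vanishes on all of $\Phi$, then $\Gamma_v([f])=0$.

Suppose that $\Gamma_v+\sum c_i\theta_i$ vanishes on $\mathcal K^\Phi$. We show that $c=0$ and $v=0$.

Write $[(t-\epsilon m_j)^2]=\sum u_l\otimes u_l$. This kernel is $O(\epsilon^2)$ on $\Phi\times\Phi$, so $\sum(\partial_zu_l(s_0))^2=O(\epsilon^2)$. It is bounded, and its cluster points are positive with diagonal $t^2$, so $\sum(\partial_vu_l(s_0))^2\to0$. By the Cauchy–Schwarz inequality, its value under $\Gamma_v$ is $o(\epsilon)$. Therefore $\Gamma_v(\kappa_j(\epsilon))\to0$, and Lemma 3.1 gives $c=0$.

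Now suppose $v\ne0$. Let $T_\tau\ge0$ be the supporting affine function with unit gradient along $\xi=\tau v$. Write

$$T_\tau=t+\tau\dot T+\tau^2E_\tau,$$

with $E_\tau$ bounded. On $\Phi$ we have $T_\tau\ge0=t$ for both signs of $\tau$, so $\dot T=0$ there. On the surface $z=(z_1,0,\dots,0)$, $\xi=\zeta v$, we have

$$T_\tau=(\zeta-\tau)^2h(z_1,\zeta,\tau),$$

with $h$ analytic. Moreover $h_0=h(0,0,0)>0$, because $\partial_v$ is not in the null space of the second fundamental form.

Let $\ell$ be affine and nonnegative on $N$, and write $[\ell T_\tau]=\sum u_l\otimes u_l$. On that surface, $u_l=(\zeta-\tau)b_l$ with $\sum b_l^2=\ell h$. By (2.1), the $b_l$ and their first derivatives are bounded near the origin, uniformly in $\tau$. Evaluating at $z_1=\zeta=0$ gives

$$\Gamma_v([\ell T_\tau])=\sum_l(-\tau\,\partial_zb_l)(b_l-\tau\,\partial_\zeta b_l)=-\frac\tau2\,\partial_z(\ell h)(0,0,0)+O(\tau^2).\tag{3.4}$$

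Choose an affine $m$ with $m(s_0)=0$ and $\partial_zm(s_0)=1$. Write $m=\ell-\ell'$ with $\ell,\ell'\ge0$ on $N$, and put

$$\kappa(\tau)=\frac{[\ell T_\tau]-[\ell'T_\tau]-[\ell t]+[\ell't]}{\tau}-\frac{[(\dot T+\tau m)^2]-[(\dot T-\tau m)^2]}{4\tau}-\tau G_{mE_\tau,0}.$$

The quadratics cancel, so $\kappa(\tau)\in\mathcal K$. Each bracket is $O(\tau^2)$ on $\Phi\times\Phi$, so $\kappa(\tau)$ fades.

By (3.4), the value of $\Gamma_v$ on the first fraction tends to $-h_0/2$. At $s_0$ we have $\partial_z\dot T=0$ and $\partial_v\dot T=-2h_0$. By (3.3), the value on the second fraction is therefore $-h_0$. Thus $\Gamma_v(\kappa(\tau))\to h_0/2\ne0$, a contradiction. We conclude that

$$\dim\mathcal K^\Phi\ge(e+1)+\rho=n.$$

Finally, $\Phi$ has positive dimension and contains no line. Hence some affine $t'$ is nonnegative on $\Phi$, zero at one point of $\Phi$, and positive at another. For $\eta>0$, the function $t'+\eta\omega^2$ is positive on $\Phi$ and outside a bounded set. So $t'+\eta\omega^2+Kt^2\in P(N)$ for large $K$. By Lemma 2.2, $t'$ is certified in the family restricted to $\Phi$. Corollary 3.2 gives $\mathcal K|_\Phi\ne0$, and (3.1) finishes the proof. ■

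The following two sets will arise at edges. We write $t_\pm=\max(\pm t,0)$.

**Lemma 3.4:** Let $w\in\mathbb R^{n-2}$, let $\psi_1,\psi_2$ be positive definite quadratic forms, and let $0<c_1<c_2$. Then $\mu\ge n+1$ for both

$$N'=\{(w,y_1,y_2):\ y_1\ge\psi_1(w),\ y_2\ge\psi_2(w)\}$$

and

$$N''=\{(w,t,y):\ y\ge\|w\|^2+c_1t_+^2+c_2t_-^2\}.$$

*Proof:* Theorem 3.3 applies to $N'$. For $N''$, assume $\mu(N'')<\infty$ and restrict the family of Lemma 2.1 to

$$X=\{y=\|w\|^2+c_1t^2,\ t\ge0\}.$$

The quadratic $h=(y-\|w\|^2-c_1t^2)/(c_2-c_1)$ vanishes on $X$ and is at least $t_-^2$ on $N''$. If $\ell$ is affine and nonnegative on $N''$, it follows that

$$t\ell+\eta\ell^2+h/(4\eta)\in P(N'')\qquad(\eta>0).$$

By Lemma 2.2, $t\ell$ is certified on $X$.

The paraboloid $\Phi=X\cap\{t=0\}$ contains $n$ affinely independent points. Condition (a) holds for them because $N''$ contains no line. Condition (b) holds with $\lambda_j$ the $t$-derivative along $X$. Hence $\dim\mathcal K^\Phi\ge n$.

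On $\Phi$, apply Corollary 3.2 to the function $y$ and the second derivative along a parabola through the origin. This gives $\mathcal K|_\Phi\ne0$, and (3.1) applies. ■

## 4. Nonsingular Curvature

Let $N$ be a convex body with $\mu(N)<\infty$, and put $d=n-1$. Consider a boundary point at which the second fundamental form is definite, and near which $\partial N$ and the functions in $U|_{\partial N}$ are analytic. In suitable affine coordinates $(x,y)\in\mathbb R^d\times\mathbb R$, the body is given locally by

$$y\ge\psi(x)=\|x\|^2+C(x)+O(\|x\|^4),\tag{4.1}$$

where $C$ is a cubic form. Throughout this section we assume that $\|x\|^2$ does not divide $C$.

Let $\Pi$ be the space of polynomials of degree at most two on $\mathbb R^d$. Let

$$V=\operatorname{span}\{1,x_1,\dots,x_d,\|x\|^2\},$$

and let $V^2$ be spanned by products of two members of $V$. Thus $V^2$ consists of the polynomials $\sigma\|x\|^4+(b^Tx)\|x\|^2+\pi(x)$ with $\pi\in\Pi$, and $C\notin V^2$.

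Let $\mathcal N$ be the set of nonnegative polynomials in $C+V^2$. Each has a nonzero cubic part, and so has $\sigma>0$. To a representation $f=\sum u_j^2$ with $u_j\in\Pi$ we attach the vector-valued quadratic

$$R(x)=\sum_ju_j(x)\,\langle u_j\rangle,\tag{4.2}$$

where $\langle u\rangle$ is the class of $u$ in $\Pi/V$. Call a linear space $\mathcal R$ of $(\Pi/V)$-valued quadratics *adequate* if each $f\in\mathcal N$ has a representation whose $R$ lies in $\mathcal R$.

**Lemma 4.1:** There is an adequate $\mathcal R$ with $\dim\mathcal R\le\mu(N)$.

*Proof:* Let $N_\epsilon=\{(x,y):(\epsilon x,\epsilon^2y)\in N\}$. By (4.1), convexity, and compactness, there is a $c>0$ such that $y\ge c\|x\|^2$ on every $N_\epsilon$.

Write $f\in\mathcal N$ as $C(x)+F(x,\|x\|^2)$, with $F$ quadratic. For $\eta>0$ put

$$f_\epsilon=(y-\|x\|^2)/\epsilon+F(x,y)+\eta(1+y)^2.$$

We claim that $f_\epsilon\ge0$ on $N_\epsilon$ for small $\epsilon$. For such $\epsilon$, we have $\partial f_\epsilon/\partial y>0$ wherever $y\ge c\|x\|^2$. When $\|x\|\le r/\epsilon$ with $r$ small, it is therefore enough to consider the lower boundary $y=\epsilon^{-2}\psi(\epsilon x)$. There

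$$f_\epsilon=f(x)+\big(\eta+O(\epsilon+r)\big)(1+\|x\|^2)^2,$$

which is nonnegative once $r$ and $\epsilon$ are small. Fix such an $r$. When $\|x\|\ge r/\epsilon$, we have $\|x\|^2/\epsilon=O(y^{3/2})$ and $y\ge cr^2/\epsilon^2$. Hence $f_\epsilon\ge\sigma y^2-O(y^{3/2})>0$, and the claim follows. On the lower boundary, $f_\epsilon$ tends pointwise to $f+\eta(1+\|x\|^2)^2$.

The germs $u(x,\psi(x))$, $u\in U$, have a basis $\hat u_i$ whose lowest homogeneous parts are linearly independent. If these parts have degrees $k_i$, then $\epsilon^{-k_i}\hat u_i(\epsilon x)$ converges to them.

Restrict the family to the lower boundary of $N_\epsilon$ and express it in this rescaled basis. Along a sequence $\epsilon\to0$, the resulting spaces of matrices converge. The limit is a space $\mathcal G$ of polynomial kernels with

$$\dim\mathcal G\le\dim Q+\mu(N).$$

The limiting basis is independent, so (2.1) holds uniformly in small $\epsilon$. Letting $\epsilon\to0$ and then $\eta\to0$, we find in $\mathcal G$ a positive kernel with any prescribed diagonal $f\in\mathcal N$. Squares of affine functions of $(x,y)$ likewise give every diagonal $v^2$ with $v\in V$. All these kernels lie in $\mathrm{Sym}^2\Pi$, since their diagonals have degree at most four.

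If the zero set of $v\in V$ is a sphere of positive radius, then every member of $\Pi$ vanishing on it is a multiple of $v$. The positive kernel with diagonal $v^2$ must then be $v\otimes v$. Such $v$ form an open subset of $V$, so $\mathrm{Sym}^2V\subset\mathcal G$.

The linear map $u\otimes u\mapsto u(x)\langle u\rangle$ annihilates $\mathrm{Sym}^2V$, whose dimension equals $\dim Q$. Take $\mathcal R$ to be the image of $\mathcal G\cap\mathrm{Sym}^2\Pi$ under this map. ■

**Lemma 4.2:** Every adequate $\mathcal R$ has dimension at least $n+1$.

*Proof:* Translations of $x$ preserve $\mathcal N$ and act trivially on $\Pi/V$. Thus translates of adequate spaces are adequate. By (2.1), so are limits of adequate spaces.

The Plücker coordinates of the translate of $\mathcal R$ by $\tau e_1$ are polynomials in $\tau$. These translates therefore have a limit as $\tau\to\infty$, and the limit is invariant under translation along $e_1$. Repeat this for $e_2,\dots,e_d$. Since translations commute, we may assume that $\mathcal R$ is invariant under all of them, and hence under differentiation.

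Take $f=\|x\|^4+C+K\in\mathcal N$, with $K$ large, and a representation whose $R$ lies in $\mathcal R$. Let $x^TA_jx$ be the quadratic part of $u_j$, so that $\sum(x^TA_jx)^2=\|x\|^4$.

Suppose $\partial_v^2R=0$ for a unit vector $v$. Then $\sum(v^TA_jv)A_j$ is a multiple of $I$, and evaluation at $v$ shows that it equals $I$. For every unit vector $x$,

$$\sum_j(x^TA_jx-v^TA_jv)^2=1-2+1=0.$$

So every $A_j$ is a multiple of $I$, and $f\in V^2$, which is false.

Hence $\partial_v^2R\ne0$ for all $v\ne0$. Comparing degrees, we see that $R,\partial_1R,\dots,\partial_dR,\partial_1^2R$ are $d+2=n+1$ independent members of $\mathcal R$. ■

To obtain a quadratic bound, we count configurations of zeros. Write $Z(\cdot)$ for the real zero set. Call a subspace of $\mathbb R^d$ *neutral* if $\|x\|^2$ divides the restriction of $C$ to it. Let $d_0$ be the greatest dimension of a neutral subspace, so that $1\le d_0<d$.

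Let $f=C+\sigma\|x\|^4+(b^Tx)\|x\|^2+\pi\in\mathcal N$, and let $x,x'\in Z(f)$. Both are double zeros on the line through them, so

$$f(x+\tau(x'-x))=\sigma\|x'-x\|^4\tau^2(1-\tau)^2.$$

Comparing coefficients of $\tau^3$ gives

$$C(x'-x)=\|x'-x\|^2\big(a(x)-a(x')\big),\qquad a(x)=2\sigma\|x\|^2+b^Tx.\tag{4.3}$$

Letting $x'\to x$ shows that the tangent spaces of any smooth manifold in $Z(f)$ are neutral. Therefore $\dim Z(f)\le d_0$.

Next let $R$ come from a representation $f=\sum u_j^2$. An orthogonal transformation of the $u_j$ changes neither $f$ nor $R$. We may thus assume that $\langle u_1\rangle,\dots,\langle u_l\rangle$ are independent and that the remaining $u_j$ lie in $V$. Then $\tilde f=\sum_{j\le l}u_j^2$ belongs to $\mathcal N$, and

$$Z(f)\subset Z(R)=Z(\tilde f).\tag{4.4}$$

For an adequate $\mathcal R$, let $\mathcal R_0$ be the semialgebraic set of all $R\in\mathcal R$ that arise from members of $\mathcal N$. By (4.4), every $Z(f)$ with $f\in\mathcal N$ lies in some $Z(R)$ with $R\in\mathcal R_0$. Each such $Z(R)$ satisfies an identity (4.3) and has dimension at most $d_0$.

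**Lemma 4.3:** Every adequate $\mathcal R$ has dimension at least $(n-d_0)^2/4$.

*Proof:* Put $\nu(x)=(1,x,\|x\|^2)\in\mathbb R^{n+1}$ and $k=\lceil(n+1-d_0)/2\rceil$, so that $2\le k\le n$.

Consider the $k$-dimensional subspaces $L$ that do not contain the last unit vector and on which $\nu_0\nu_n-\sum_{i=1}^d\nu_i^2$ takes a positive value. They form a nonempty open subset of the Grassmannian. Each is spanned by null vectors of this form, and hence by vectors $\nu(\bar x_1),\dots,\nu(\bar x_k)$.

Fix such an $L$. With $\gamma$ the standard Gaussian measure and $\epsilon>0$, minimize

$$\sum_lf(\bar x_l)+\epsilon\int f\,d\gamma$$

over $f\in\mathcal N$. The sublevel sets are compact, so a minimizer $f$ exists. We claim that

$$M_\epsilon=\sum_l\nu(\bar x_l)\nu(\bar x_l)^T+\epsilon\int\nu\nu^T\,d\gamma$$

lies in the convex cone generated by the matrices $\nu(x)\nu(x)^T$ with $x\in Z(f)$.

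This cone is closed, since $Z(f)$ is compact. If the claim failed, there would be a symmetric $B$ with $\nu^TB\nu>0$ on $Z(f)$ and $\operatorname{tr}BM_\epsilon<0$. Since $\sigma>0$, the polynomial $f+\tau\nu^TB\nu$ would lie in $\mathcal N$ for small $\tau>0$. It would have a smaller objective value than $f$.

Thus $M_\epsilon=\sum\beta_i\nu(x_i)\nu(x_i)^T$ with $\beta_i>0$ and $x_i\in Z(f)$. By the Cauchy–Binet formula, $\bigwedge^kM_\epsilon$ is a positive combination of the matrices $\nu_S\nu_S^T$, where $\nu_S$ is an exterior product of $k$ of the $\nu(x_i)$. As $\epsilon\to0$, it tends to a matrix of rank one with range $\bigwedge^kL$. Hence some nonzero $\nu_S$ makes an arbitrarily small angle with that line.

So $L$ is a limit of spans of $k$ vectors $\nu(x_i)$ whose points $x_i$ lie in a common $Z(R)$, $R\in\mathcal R_0$. These spans form a semialgebraic set of dimension at most $\dim\mathcal R+kd_0$. Its closure has the same dimension and contains an open subset of the Grassmannian. Therefore

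$$\dim\mathcal R\ge k(n+1-k)-kd_0\ge(n-d_0)^2/4.\qquad■$$

When $d_0$ is large, we construct the zeros explicitly.

**Lemma 4.4:** If $d_0\ge11$, then every adequate $\mathcal R$ has dimension at least $(d_0-11)^2/8$.

*Proof:* Adding a cubic multiple of $\|x\|^2$ to $C$ does not change $\mathcal N$. Take a subspace of dimension $d_0+1$ that contains a neutral subspace of dimension $d_0$. On it we may assume $C=tq$, where $t$ is a nonzero linear form and $q$ is a quadratic form. By the maximality of $d_0$, the form $q$ is not a multiple of $\|x\|^2$.

Subtract from $q$ a median eigenvalue times $\|x\|^2$. Then $q$ is nonzero and vanishes on a subspace of dimension at least $(d_0+1)/2$. Choose $x_0$ with $t(x_0)q(x_0)\ne0$. Intersect that subspace with $\ker t$ and with the $q$-orthogonal complement of $x_0$, and then adjoin $x_0$. The result has dimension at least $(d_0-1)/2$, and on it $C$ is a nonzero multiple of $t^3$.

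Dropping one dimension if necessary, we obtain a subspace $Y$ with orthonormal coordinates $(t,w)\in\mathbb R\times\mathbb R^{2r}$ such that

$$C=-ct^3\text{ on }Y,\qquad c>0,\qquad r\ge(d_0-5)/4.$$

Restricting $\mathcal R$ to $Y$ gives an adequate space for $C|_Y$ of no greater dimension. Indeed, let $f\in C+V^2$ be nonnegative on $Y$, and let $\eta>0$. Then

$$f+\eta(1+\|x\|^2)^2+K\operatorname{dist}(x,Y)^2\in\mathcal N$$

for large $K$. Restrict its representation to $Y$ and let $\eta\to0$. From now on we work in $Y$.

Write $\prod_{l=1}^{2r+2}(t+l)=E(t^2)+t\,O(t^2)$, and let $\beta>0$ be the leading coefficient of $O$. By the Hermite–Biehler theorem, $E$ and $O$ have simple, negative, interlacing zeros. Hence

$$\frac{\beta E(z)}{O(z)}=z+c_0-\sum_{j=1}^r\frac{b_j^2}{z+a_j^2},$$

with distinct $a_j>0$ and nonzero $b_j$. At $z=l^2$ the left side equals $\beta l$.

Let $S$ be block diagonal with blocks $\left(\begin{smallmatrix}0&a_j\\-a_j&0\end{smallmatrix}\right)$, and let $b=(b_1,0,\dots,b_r,0)^T$. Consider

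$$f=(t^2-\|w\|^2-\beta t+c_0)^2+4\|(tI-S)w-b\|^2.$$

Its quartic part is $\|x\|^4$, and its cubic part is $-4\beta t^3+2\beta t\|x\|^2$. So a positive multiple of $f$ lies in $\mathcal N$.

Since $\|(tI-S)^{-1}b\|^2=\sum b_j^2/(t^2+a_j^2)$, the polynomial $f$ vanishes at the points $(l,w_l)$, where $w_l=(lI-S)^{-1}b$. The vectors $w_1,\dots,w_{2r}$ are independent: in a complex eigenbasis of $S$, they form a Cauchy matrix with rows scaled by nonzero numbers.

Orthogonal transformations $\Omega$ of $w$ preserve $\mathcal N$. The tuples $(\Omega w_1,\dots,\Omega w_{2r})$ form a set of dimension $r(2r-1)$. Each lies in a product $Z_1\times\dots\times Z_{2r}$, where

$$Z_l=\{w:(l,w)\in Z(R)\}$$

for some $R\in\mathcal R_0$.

For fixed $R$, (4.3) shows that $a$ is constant on each slice $\{l\}\times Z_l$. For $l\ne l'$ the left side of (4.3) is a nonzero constant, so $\|w-w'\|$ is constant on $Z_l\times Z_{l'}$. The affine hulls of the $Z_l$ therefore have mutually orthogonal directions, and their product has dimension at most $2r$. Consequently

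$$\dim\mathcal R\ge r(2r-3)\ge2\left(r-\tfrac32\right)^2\ge(d_0-11)^2/8.\qquad■$$

Combining these estimates gives the following.

**Theorem 4.5:** Under the assumptions of this section, $\mu(N)\ge\max\{n+1,\ n^2/44\}$.

*Proof:* Put $p=\mu(N)$. Lemmas 4.1 and 4.2 give $p\ge n+1$, which suffices for $n\le44$. Lemmas 4.3 and 4.4 give $n-d_0\le2\sqrt p$ and $d_0\le11+\sqrt{8p}$. For $n\ge44$ it follows that

$$3n/4\le n-11\le(2+\sqrt8)\sqrt p,$$

and so $p\ge n^2/44$. ■

## 5. Joining Quadrics

We use the Pick–Berwald theorem [NomS94, Chapter II] in the following form. Suppose a connected analytic hypersurface of dimension at least two has definite second fundamental form, and at each point $\|x\|^2$ divides the cubic $C$ of (4.1). Then the hypersurface lies on a quadric.

A quadric with a point of definite curvature is projectively equivalent to a sphere. It is smooth, has definite curvature everywhere, contains no segment, and meets each tangent hyperplane only once.

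Let $N$ be a convex body with $\mu(N)<\infty$. Triangulate $\partial N$ semialgebraically, with open simplices that are analytic manifolds. Call the open $(n-1)$-simplices *cells*. We may arrange that on each cell the functions in $U$ are analytic, and the second fundamental form is either everywhere definite or everywhere singular.

Since $\partial N$ is a topological sphere, every $(n-2)$-simplex borders exactly two cells, which we call *adjacent*. Any two cells are linked by a chain of adjacent cells.

**Lemma 5.1:** If two adjacent definite cells lie on different quadrics, then $\mu(N)\ge n+1$ and $\partial N$ is not $C^2$.

*Proof:* Let the quadrics be $q_1=0$ and $q_2=0$, and let $E$ be the common open $(n-2)$-simplex. Near a point of $E$, each cell is one of the two halves into which $E$ divides its quadric.

Suppose first that the tangent hyperplanes differ at some point of $E$, and take this point as origin. With suitable signs, convexity shows that $N$ is locally $\{q_1\ge0,\ q_2\ge0\}$. Use the linear parts $y_i$ of the $q_i$ as two of the coordinates. Then $q_i$ is $y_i-\psi_i(w)$ plus quadratic terms involving $y_1$ or $y_2$. Convexity and definite curvature make both $\psi_i$ positive definite. The images of $N$ under

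$$(w,y_1,y_2)\mapsto(w/\epsilon,\ y_1/\epsilon^2,\ y_2/\epsilon^2)$$

tend to the set $N'$ of Lemma 3.4.

Otherwise the quadrics are tangent all along $E$. Let $M_i$ be the nonsingular matrix of the homogenized $q_i$. For $s\in E$ and $\hat s=(1,s)$, we have $M_2\hat s=\lambda(s)M_1\hat s$. The continuous function $\lambda$ takes its values among the eigenvalues of $M_1^{-1}M_2$, so it is constant. Scale $q_2$ so that $\lambda=1$.

The manifold $E$ has dimension $n-2\ge1$ and contains no segment, so the vectors $\hat s$ span at least $n$ dimensions. Hence $M_2-M_1$ has rank one. Thus $q_2-q_1$ is a nonzero multiple of $t^2$, for an affine $t$ that vanishes on $E$.

Take the origin in $E$. The tangent cone of $N$ there is a half-space $y\ge0$, and $\partial N$ is locally a graph over $y=0$. The functions $t$ and $y$ are independent, since $E$ does not lie in the tangent hyperplane. The two cells therefore lie on opposite sides of $t=0$. After completing the square in the remaining coordinates and scaling both $q_i$ by one constant,

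$$q_i=y-\|w\|^2-c_it^2+y\cdot(\text{a linear form}),$$

with distinct positive $c_i$. Up to relabelling and the sign of $t$, the images of $N$ under $(w,t,y)\mapsto(w/\epsilon,t/\epsilon,y/\epsilon^2)$ tend to $N''$.

In both cases Lemmas 2.4 and 3.4 give the bound. Across $E$, the normal jumps in the first case and the curvature jumps in the second. ■

**Theorem 5.2:** Let $N\subset\mathbb R^n$ be a convex body, with $n\ge3$. If $N$ is an ellipsoid, then $\mu(N)=1$. Otherwise $\mu(N)\ge n+1$, and if $\partial N$ is also $C^2$, then $\mu(N)\ge n^2/44$.

*Proof:* For an ellipsoid, (1.1) gives $\mu\le1$. Corollary 3.2, applied to a supporting function and an inward derivative, gives $\mu\ge1$.

Now suppose that $N$ is not an ellipsoid and that $\mu(N)<\infty$. The cells cannot all lie on one quadric of definite curvature. If they did, invariance of domain would make $\partial N$ a compact component of that quadric, and $N$ would be an ellipsoid.

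If some definite cell does not lie on a quadric, then the Pick–Berwald theorem supplies a point at which Theorem 4.5 applies. Both bounds follow. So assume that every definite cell lies on a quadric.

If there is a singular cell, then Theorem 3.3 gives $\mu(N)\ge n+1$. If there is none, then two adjacent cells lie on different quadrics, and Lemma 5.1 gives the same bound.

It remains to show that, under this assumption, $\partial N$ cannot be $C^2$. Suppose it is. A point farthest from the origin has definite curvature, so there is a definite cell, which lies on some quadric. Some cell on this quadric is adjacent to a cell that is not on it. By continuity of curvature, the second cell is also definite. It therefore lies on a different quadric, contrary to Lemma 5.1. ■

## 6. Neighborhoods with Few Multipliers

Consider the cone and the half-ball

$$N_{\rm c}=\{(w,z):\|w\|\le z\le1\},\qquad N_{\rm h}=\{s:\|s\|\le1,\ s_n\ge0\}.$$

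Both have the form $\{s:\|B(s)\|\le z(s),\ t(s)\ge0\}$, with $B$, $z$, and $t$ affine. The map $B$ has $n-1$ components for $N_{\rm c}$ and $n$ components for $N_{\rm h}$.

The next lemma is essentially in [StuZ03]. We include a proof because the exact count matters here.

**Lemma 6.1:** For either set, $f\in P(N)$ if and only if there are $\alpha\ge0$ and $(b_0,b)$ with $\|b\|\le b_0$ such that

$$f-\alpha(z^2-\|B\|^2)-t\,(b_0z+b^TB)\ge0\quad\text{on }\mathbb R^n.\tag{6.1}$$

*Proof:* Sufficiency is clear. For necessity, homogenize. Put $J=z^2-\|B\|^2$ and $\mathcal L=\{x\in\mathbb R^{n+1}:\|Bx\|\le z(x)\}$, and regard $t$ as a vector. The cone over $N$ is $\hat N=\{x\in\mathcal L:t^Tx\ge0\}$.

The set of $f$ satisfying (6.1) is a sum of closed cones inside the closed pointed cone $P(N)$, so it is closed. Its dual consists of the matrices $M\succeq0$ with $\operatorname{tr}JM\ge0$ and $Mt\in\mathcal L$. It suffices to write every such $M$ as a sum of matrices $xx^T$ with $x\in\hat N$.

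Let $x=Mt/(t^TMt)^{1/2}$, or $x=0$ if $Mt=0$. Then $x\in\hat N$, and $M-xx^T$ is positive semidefinite and annihilates $t$. Every symmetric matrix has constant diagonal in some orthonormal basis. We may therefore write

$$M-xx^T=\sum_{i=1}^{n+1}y_iy_i^T,$$

where $t^Ty_i=0$ and all $J(y_i)$ have a common value $\beta$. If $\beta\ge0$, then $y_i$ or $-y_i$ lies in $\hat N$, and we are done.

If $\beta<0$, put $\bar x=x/\sqrt{n+1}$, so that $J(\bar x)\ge-\beta$. Then $\bar x+\tau y_i\in\hat N$ on an interval $\tau_-\le\tau\le\tau_+$ with

$$-\tau_-\tau_+=J(\bar x)/(-\beta)\ge1.$$

Some probability measure on $\{\tau_-,0,\tau_+\}$ thus has mean zero and variance one. Under it, $(\bar x+\tau y_i)(\bar x+\tau y_i)^T$ has mean $\bar x\bar x^T+y_iy_i^T$. Summing over $i$ gives $M$. ■

**Theorem 6.2:** For $n\ge3$, the least value of $\mu$ among convex bodies other than ellipsoids is $n+1$, and $N_{\rm c}$ attains it. There is a non-ellipsoidal convex body with $C^1$ boundary and $\mu\le2n+4$.

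*Proof:* The conditions of Lemma 6.1 form a linear matrix inequality. It has $n+1$ multipliers for $N_{\rm c}$ and $n+2$ for $N_{\rm h}$. With Theorem 5.2, this proves the first claim.

The body $\{(w,t):\|w\|^2+t^2+t_+^2\le1\}$ has a boundary that is $C^1$ but not $C^2$. It is the union of two affine images of $N_{\rm h}$. Imposing both certificates uses $2n+4$ multipliers. ■

Table I collects the bounds. Its last row follows from Lemma 2.4 and [BodKT22]: a box magnified at a vertex tends to an orthant, and the copositive cone of order at least five has no description of the form (1.2).

| Convex body in $\mathbb R^n$, $n\ge3$ | Multipliers needed |
|---|---|
| Ellipsoid | exactly $1$ |
| Any other body | at least $n+1$ |
| Cone over a ball | exactly $n+1$ |
| The $C^1$ body of Theorem 6.2 | between $n+1$ and $2n+4$ |
| Non-ellipsoid with $C^2$ boundary | at least $\max\{n+1,\ n^2/44\}$ |
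| Box, $n\ge4$ | no finite number |

*Table I: Values of $\mu$ and bounds on it*

These bounds concern exact certificates of the form (1.2). They do not restrict approximate certificates or give lower bounds on running time. We have not tried to optimize the constant $44$, and we do not know whether any non-ellipsoid with $C^2$ boundary attains the order $n^2$.
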